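# The Cost of Decentralization in Bilateral Boundary Control of One-Dimensional First- and Second-Order PDEs with Constant Coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bilateral backstepping reduces control effort by acting at both ends of a domain, but each actuator uses information from the whole domain. This paper determines how much of the reduction survives when each end has a collocated sensor and the ends cannot communicate freely. Effort is the $L^2$ gain from an in-domain disturbance to the controls. Its least value is found up to factors polynomial in a large instability parameter $\delta$, for two plants with constant coefficients. For the reaction-diffusion equation under linear time-invariant control, it is $e^{\gamma\delta}$, with $\gamma\approx1.587$ for two communicating ends, $\gamma\approx2.119$ for two isolated ends, and $\gamma\approx3.174$ for one end. For a $2\times2$ hyperbolic system with equal speeds and destabilizing off-diagonal coupling, it is $e^{\sqrt{T_+T_-}}$, where $T_\pm=2\delta+\min(\tau_\pm,2\delta)$ and $\tau_\pm$ are the communication delays in the two directions. The hyperbolic lower bound holds for all well-posed causal controllers, including nonlinear and time-varying ones. In particular, without communication the second end does not improve the hyperbolic exponent.

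## I. Introduction

Backstepping provides explicit boundary controllers for many classes of PDEs [2]. Vazquez and Krstic [1] extended it to one-dimensional plants with an actuator at each end, which they called bilateral control. For the equation $u_t=\epsilon u_{xx}+\lambda u$ on $[-L,L]$, their kernels grow roughly like $e^{\delta}$, where $\delta=L\sqrt{\lambda/\epsilon}$, while the unilateral kernel grows like $e^{2\delta}$. They indicated that hyperbolic systems behave similarly, and proposed bilateral output feedback as a next step. Later designs include minimum-time laws for hyperbolic systems [3], output feedback by folding [4], and laws for viscous Hamilton–Jacobi equations [5].

Each bilateral law in [1] integrates the state over the whole domain. An implementation with boundary sensors and a common observer therefore needs a communication link between the ends. We ask how much of the saving is due to that link.

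We answer with lower bounds, and with controllers that attain them up to polynomial factors. For the reaction-diffusion equation, two isolated linear time-invariant (LTI) controllers retain about two thirds of the reduction in the exponent, and no more. For the hyperbolic system of [1] with constant coefficients, $c_1=c_4=0$ and $c_2c_3>0$, two isolated controllers retain none of it, even if they are nonlinear. For that system we also find the exponent for every pair of link delays.

Quantitative results on parabolic stabilization, such as [6], [7], give bounds of the form $e^{C\sqrt\lambda}$ for centralized state feedback. The decentralized boundary laws in [5] apply when the transformed plant is already stable. Minimizing control effort without an information constraint is a classical convex problem [8], so our centralized and unilateral exponents serve mainly as benchmarks. The diagonal constraint for the diffusion equation is not quadratically invariant in the sense of [9], and decentralized $H^\infty$ problems can require controllers of unbounded order [10]. The cost of decentralization has been computed for nested two-player $H^2$ problems [11], and scalar two-controller problems have been solved within constant factors [12]. We know of no earlier matching bounds on the effort of separate boundary controllers for an unstable PDE.

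Several of our tools are borrowed. Poisson-integral constraints on feedback appear in [13]. The role of signals that travel at least as fast as the plant's own is known from [14], [15], and our use of Gaussian disturbances is in the spirit of [14]. The one-sided Bessel series of Section IV-B are of Marcum type, like the backstepping kernels of [16].

Section II states the reaction-diffusion result and proves its lower bound. Section III does the same for the hyperbolic system. Section IV constructs the matching controllers. Section V compares the architectures, and Section VI concludes.

Throughout, $\mathbb H=\{\operatorname{Re}s\ge0\}$, hats denote Laplace transforms, and $C$ denotes absolute constants. We write $a\lesssim b$ if $a\le\delta^Cb$ for all large $\delta$. Constants in $O(\cdot)$ may depend on $\delta$ and on the controller.

## II. Reaction-Diffusion PDEs

Consider the reaction-diffusion equation with constant $\epsilon,\lambda>0$. After rescaling, and adding a disturbance $f$, it reads

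$$u_t=u_{xx}+u+f,\qquad x\in[-\delta,\delta],\qquad \delta=L\sqrt{\lambda/\epsilon}.\tag{1}$$

The controls are $U_\pm=u(t,\pm\delta)$ and the measurements are $Y_\pm=\pm u_x(t,\pm\delta)$. An LTI controller is a relation

$$D(s)\hat U+N(s)\hat Y=0,\tag{2}$$

where $D,N$ are $2\times2$ matrices holomorphic near $\mathbb H$. We distinguish three architectures:

- *centralized*: no restriction;
- *decentralized*: $D=\operatorname{diag}(d_+,d_-)$ and $N=\operatorname{diag}(n_+,n_-)$;
- *unilateral*: decentralized, with $U_-=0$.

Call (2) *stabilizing* if $(s-1)u-u''=f$, with boundary conditions (2), is uniquely solvable for every $s\in\mathbb H$. Let $H(s):L^2(-\delta,\delta)\to\mathbb C^2$ map $f$ to $U$. The *effort* is

$$J=\sup_{s\in\mathbb H}\|H(s)\|.$$

Through a coprime factorization, this covers every finite-dimensional strictly proper controller that makes the loop exponentially stable. For such a controller, $J$ is the $L^2$ gain from $f$ to $U$.

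To define the exponents, put

$$X(\omega)=2\operatorname{Re}\sqrt{i\omega-1},\qquad \langle g\rangle=\frac1\pi\int_{\mathbb R}\frac{g(\omega)}{1+\omega^2}\,d\omega,$$

$$\Psi=\gamma-2X+m,\qquad m=\begin{cases}X&\text{(centralized)},\\ \min(\gamma,X)&\text{(decentralized)},\\ 0&\text{(unilateral)}.\end{cases}\tag{3}$$

In each case $\langle\Psi\rangle$ is strictly increasing in $\gamma$. We fix $\gamma$ as the root of $\langle\Psi\rangle=0$. The three roots, computed in Section V, are

$$\gamma_c=\frac{4\sqrt2}{\pi}\ln(1+\sqrt2)\approx1.587,\qquad\gamma_d\approx2.119,\qquad\gamma_u=2\gamma_c .$$

**Theorem 1.** *For each of the three architectures, with its exponent $\gamma$, and for all large $\delta$:*

*(i) every stabilizing LTI controller has $J\ge\delta^{-C}e^{\gamma\delta}$;*

*(ii) some real, finite-dimensional, strictly proper controller makes the loop exponentially stable and has $J\le\delta^{C}e^{\gamma\delta}$.*

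Part (i) is proved in this section and part (ii) in Section IV-A.

### A. The reflection matrix

Fix a stabilizing controller with $J<\infty$. For $s\in\mathbb H\setminus[0,1]$, set

$$q=\sqrt{s-1},\qquad a=\operatorname{Re}q>0,\qquad\rho=e^{-2\delta q},\qquad e_\pm(x)=e^{-q(\delta\mp x)}.$$

The boundary data of the free solution $\frac1{2q}\int e^{-q|x-y|}f(y)\,dy$ depend only on $\mathcal Mf=(\int e_+f,\int e_-f)^\top$. Hence the closed-loop Green function has the form

$$G(x,y)=\frac1{2q}\Big[e^{-q|x-y|}+\sum_{i,j=\pm}R_{ij}(s)\,e_i(x)e_j(y)\Big].\tag{4}$$

Evaluating at the two ends gives

$$H=\frac1{2q}(I+SR)\mathcal M,\qquad S=\begin{pmatrix}1&\rho\\ \rho&1\end{pmatrix}.\tag{5}$$

We first bound $R$ by the effort. By parity, the squared singular values of $\mathcal M$ are

$$\tfrac12\|e_+\pm e_-\|^2=\int_0^\delta|e_+|^2\,|1\pm e^{-2qx}|^2dx\ \ge\ \frac{(1-e^{-2a})^3}{2a},$$

where we kept only $x\in[\delta-1,\delta]$ and used $\delta\ge2$. Also $\|S^{-1}\|\le(1-e^{-2a})^{-1}$. The number $a$ is comparable to $|\omega|$ when $s=i\omega$ and $|\omega|\le2$, and to $|s|^{1/2}$ when $|s|\ge2$. On both sets, (5) yields

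$$\|R(s)\|\le(1+J)\,b(s),\qquad b(s)=C\,\frac{|1+s|^3}{|s|^2}\ge1.\tag{6}$$

Next we use stability. Let $F(s)$ be the value of $q^2G-G_{xy}$ at $x=y=0$, taken from the side $x<y$. Cramer's rule in the entire basis $\cosh qx$, $q^{-1}\sinh qx$ shows that $F$ is holomorphic near all of $\mathbb H$, including the cut $[0,1]$. By (4),

$$F-q=q\rho\,(R_{+-}+R_{-+}).\tag{7}$$

Finally we use the architecture. If the controller is decentralized, then for $x<y$ the function $G(\cdot,y)$ satisfies a fixed nontrivial condition at $-\delta$. So $G$ is, in that region, a function of $x$ times a function of $y$. Its coefficient matrix in the basis $e^{\pm qx}e^{\pm qy}$ is therefore singular:

$$(1+\rho R_{+-})\,\rho R_{-+}=\rho^2R_{++}R_{--}.$$

Together with the same argument for $x>y$, this gives

$$R_{+-}=R_{-+}=\rho\det R.\tag{8}$$

If the controller is unilateral, the second row of (5) vanishes, so in addition $R_{-+}=-\rho R_{++}$. Thus

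$$\frac{|F-q|}{2|q|}\le\begin{cases}|\rho|\,\|R\|&\text{(centralized)},\\ \min\big(|\rho|\,\|R\|,\ |\rho|^2\|R\|^2\big)&\text{(decentralized)},\\ |\rho|^2\|R\|&\text{(unilateral)}.\end{cases}\tag{9}$$

### B. A weight function and the lower bound

Let $\Phi$ be the Poisson integral of $\Psi$ in the right half-plane. Let $W$ be the holomorphic function on $\operatorname{Re}s>-2/\delta$ that is positive on the real axis and satisfies

$$|W(s)|=e^{\delta\Phi(s+2/\delta)}.$$

It has three properties.

**(W1)** $e^{\delta\Psi(\omega)}\lesssim|W(i\omega)|\lesssim e^{\delta\Psi(\omega)}$, uniformly in $\omega$.

Indeed, $|\Psi(\omega+t)-\Psi(\omega)|\le C\min(|t|,|t|^{1/2})$. Integrating against the Poisson kernel gives $|\Phi(\eta+i\omega)-\Psi(\omega)|\le C\eta\ln(1/\eta)$ for $0<\eta\le1/2$.

**(W2)** $|W|\gtrsim1$ on $[0,1]$ and on the disc $|s|\le1/\delta$, while $W\lesssim1$ on $[1-1/\delta,1]$.

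For the disc, use the preceding estimates and $\Psi(0)=\gamma>0$. For the intervals, note that $\Psi$ decreases with $|\omega|$. Hence $\Phi(\sigma)=\langle\Psi(\sigma\,\cdot)\rangle$ decreases with $\sigma>0$. It is also smooth and vanishes at $\sigma=1$.

**(W3)** For fixed $\delta$, the ratio $|W|/|\rho|^j$ is bounded above and away from zero on $\mathbb H$. Here $j=1$ in the centralized case and $j=2$ otherwise.

This holds because $\Psi+2j\operatorname{Re}\sqrt{i\omega}$ is bounded, and $\operatorname{Re}\sqrt s$ is the Poisson integral of its boundary values.

Now write $1+J=Ke^{\gamma\delta}$. We may assume $K\le1$. Since $|\rho(i\omega)|=e^{-\delta X}$, inequalities (6) and (9) give

$$|F-q|\le2K|q|\,b^2e^{\delta\Psi}\qquad\text{on the imaginary axis}.\tag{10}$$

Apply Cauchy's theorem in $\mathbb H\setminus[0,1]$ to

$$\frac{(F-q)\,s^4}{(1+s)^8\,W(s)}.$$

By (6), (9) and (W3), this function is $O(|s|^{-3/2})$ at infinity. Across the cut, $F$ is continuous and $q$ jumps by $2i\sqrt{1-\sigma}$. Using (10) and (W1) on the axis, we obtain

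$$2\int_0^1\frac{\sigma^4\sqrt{1-\sigma}}{(1+\sigma)^8\,W(\sigma)}\,d\sigma\ \lesssim\ K\int_{\mathbb R}\frac{d\omega}{|1+i\omega|^{3/2}}.$$

The integrand on the left is positive. By (W2), the interval $[1-1/\delta,1]$ contributes at least $\delta^{-C}$. Hence $K\gtrsim1$, which proves Theorem 1(i). ∎

## III. One-Dimensional $2\times2$ Hyperbolic PDEs with Equal Transport Speeds

Consider the system $u_t=-\epsilon u_x+c_2v$, $v_t=\epsilon v_x+c_3u$ on $[-L,L]$, with constant coefficients and $c_2c_3>0$. After rescaling time, space and $v$, and adding a disturbance, $w=(u,v)^\top$ satisfies

$$w_t+\Sigma w_x=\begin{pmatrix}0&1\\1&0\end{pmatrix}w+f,\qquad x\in[-\delta,\delta],\tag{11}$$

where $\Sigma=\operatorname{diag}(1,-1)$ and $\delta=L\sqrt{c_2c_3}/\epsilon$. The incoming values are controlled and the outgoing values are measured:

$$w(t,-\delta)=(U_-,Y_-)^\top,\qquad w(t,\delta)=(Y_+,U_+)^\top .$$

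The initial state is zero. Write $Y=Y^0+\mathcal PU$, where $Y^0$ is the response to $f$ when $U=0$. The off-diagonal entries of $\mathcal P$ have delay $2\delta$.

A *controller with link delays* $\tau_\pm\in[0,\infty]$ computes $U_\pm$ up to time $t$ from $Y_\pm$ up to time $t$ and $Y_\mp$ up to time $t-\tau_\pm$. It may be nonlinear and time-varying. Set

$$\theta_\pm=\min(\tau_\pm,2\delta),\qquad T_\pm=2\delta+\theta_\pm,\qquad T=\sqrt{T_+T_-}.$$

Suppose two horizons $t_\pm$ satisfy $t_\mp\ge t_\pm-\theta_\pm$. Then the equations for $(U_\pm,Y_\pm)$ on $[0,t_\pm]$ form a closed system, driven by $Y^0_\pm$ on the same intervals. The controller is *well posed* if each such system has a unique $L^2$ solution, depending measurably on these data. It is *stabilizing* if the $L^2$ gain from $f$ to $w$ is finite. Its *effort* $J$ is the least constant such that $\|U\|_{L^2}\le J\|f\|_{L^2}$ for all $f$.

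**Theorem 2.** *For all large $\delta$ and all $\tau_\pm\in[0,\infty]$:*

*(i) every well-posed stabilizing controller with link delays $\tau_\pm$ has $J\ge\delta^{-C}e^{T}$;*

*(ii) some such controller is LTI and has $J\le C\sqrt\delta\,e^{T}$. If $\tau_-\ge2\delta$, it can be chosen with $U_-=0$. If also $\tau_+\ge2\delta$, it can be chosen to use only $Y_+$.*

Part (ii) is proved in Section IV-B. In the Laplace domain, (11) becomes

$$\hat w_x=A\hat w+\Sigma\hat f,\qquad A=\begin{pmatrix}-s&1\\-1&s\end{pmatrix}.$$

The boundary values are therefore related by

$$e^{-A\delta}\hat w(\delta)-e^{A\delta}\hat w(-\delta)=\xi:=\int_{-\delta}^{\delta}e^{-Ay}\Sigma\hat f(s,y)\,dy.\tag{12}$$

Write $s=(\zeta+1/\zeta)/2$. Then $(1,\zeta)^\top$ and $(\zeta,1)^\top$ are eigenvectors of $A$, with eigenvalues $\zeta-s$ and $s-\zeta$. Denote by $z$ the root $\zeta$ with $|z|\le1$. For $\operatorname{Re}s>1$, it is the Laplace transform of $I_1(t)/t$, where $I_n$ is the modified Bessel function.

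### A. Reduction to one linear response

Put $\varphi(s)=e^{-s}/(1+s)$, and define a $2\times2$ matrix source $\mathcal F$ by

$$\hat{\mathcal F}(s,y)=\tfrac12\,\varphi(s)\,\mathbf 1_{|y|<1}\,\Sigma e^{Ay}.$$

Since $\|e^{Ay}\|\le e^{|y|\operatorname{Re}s}$ on $\mathbb H$, the source $\mathcal F$ is real and causal, and $\|\mathcal F\|_{L^2}\le C$. For a signal $c(t)\in\mathbb R^2$, the disturbance $\mathcal F*c$ has $\xi=\varphi\hat c$.

**Lemma 3.** *Suppose a well-posed stabilizing controller has effort $J<\infty$. Then (11), with source $\mathcal F$, has a two-column $L^2$ solution $\bar w$ whose controls, the row vectors $\bar U_\pm$, satisfy $\|\bar U\|_{L^2}\le CJ$. Moreover, for $\operatorname{Re}s\ge2$,*

$$\hat{\bar U}_\pm=O\big(e^{-(1+\delta)s}\big),\quad \hat{\bar U}_-\binom1z=O\big(e^{-(1+\delta+\theta_-)s}\big),\quad\hat{\bar U}_+\binom z1=O\big(e^{-(1+\delta+\theta_+)s}\big).\tag{13}$$

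*Proof. Step 1: disturbances that one end sees late.* Let $\hat c=(1,z)^\top\hat c_0$, where $c_0$ is a causal scalar signal. The values

$$\hat w(-\delta)=0,\qquad\hat w(\delta)=\varphi\,e^{-\delta s}e^{\delta z}\,\hat c$$

satisfy (12). They define a trajectory whose boundary signals vanish at the left end, and vanish at the right end until time $1+\delta$. Subtract the response to its control $U_+$. It follows that, for the disturbance $\mathcal F*c$, the signal $Y^0_+$ vanishes until $1+\delta$ and the signal $Y^0_-$ vanishes until $1+3\delta$.

The mirror statement holds for the direction $(z,1)^\top$. These two directions form a causally invertible matrix. Hence, for any causal $c$, both outputs vanish until $1+\delta$.

*Step 2: Gaussian regression.* Let $B$ be a standard Brownian motion in $\mathbb R^2$. Drive the closed loop with

$$f(t,\cdot)=\int_0^n\mathcal F(t-t',\cdot)\,dB(t'),\qquad\mathbb E\|f\|^2=n\|\mathcal F\|^2 .$$

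Define $\mathcal L_nc=\mathbb E\big[U\int_0^nc^\top dB\big]$. By Bessel's inequality, $\mathcal L_n$ has an $L^2$ kernel $k_n(t,t')$ with

$$\|k_n\|^2\le\mathbb E\|U\|^2\le nJ^2\|\mathcal F\|^2 .$$

The same construction for $w$ gives a kernel whose squared norm is $O(n)$. The plant is linear and the loop is causal. Therefore, for almost every $t'\in[0,n]$, the two kernels form a trajectory with source $\mathcal F(\cdot-t')$ that vanishes before $t'$.

Set $\ell=1+\delta+\theta_-$. Take $\hat c=(1,z)^\top\hat c_0$ as in Step 1, truncate $c$ to $[0,\ell]$, and let $0\le t_0\le n-\ell$. By well-posedness, $U_-$ on $[0,t_0+\ell]$ is a measurable function of $Y^0_-$ on $[0,t_0+\ell]$ and $Y^0_+$ on $[0,t_0+1+\delta]$.

These signals are jointly Gaussian with $\int c(t'-t_0)^\top dB(t')$. Their covariance with it is the open-loop response to $\mathcal F*c(\cdot-t_0)$, which vanishes on those intervals by Step 1. They are therefore independent of it, and

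$$\big(\mathcal L_nc(\cdot-t_0)\big)_-=0\quad\text{on }[0,t_0+\ell].\tag{14}$$

*Step 3: time averaging.* Let

$$\bar U_n(t)=\frac1n\int_0^nk_n(t+t',t')\,dt',$$

and average the state kernel in the same way. This gives trajectories with source $\mathcal F$ that are bounded in $L^2$, with $\|\bar U_n\|\le J\|\mathcal F\|$. Let $(\bar w,\bar U)$ be a weak subsequential limit. It is again such a trajectory, with the same bound.

For the signal $c$ of Step 2, Fubini's theorem gives

$$(\bar U_n*c)(t)=\frac1n\int_{-\ell}^n\big(\mathcal L_nc(\cdot-t_0)\big)(t+t_0)\,dt_0 .$$

By (14), only a set of $t_0$ of measure $2\ell$ contributes to the minus component on $[0,\ell]$. Its contribution has norm at most $2\ell\|k_n\|\|c\|/n=O(n^{-1/2})$. Thus $\bar U_-*c=0$ on $[0,\ell]$ for every $c_0$.

So $\hat{\bar U}_-(1,z)^\top$ is the transform of a function that vanishes on $[0,\ell]$ and is integrable against $e^{-2t}$. This is the second estimate in (13). The other two follow in the same way from the remaining statements of Step 1. ∎

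### B. The lower bound

Since $\bar w\in L^2$, its transform is holomorphic for $\operatorname{Re}s>0$. By the differential equation, so are its boundary values. By (12), there is a holomorphic matrix $\Pi(s)$ such that

$$\hat{\bar w}(\delta)=\varphi\,e^{A\delta}\Pi,\qquad\hat{\bar w}(-\delta)=\varphi\,e^{-A\delta}(\Pi-I).$$

For $\operatorname{Re}\zeta>0$, decompose $\Pi(1,\zeta)^\top=h\,(1,\zeta)^\top+g\,(\zeta,1)^\top$. Then

$$(1-\zeta^2)h=(1,-\zeta)\,\Pi\,(1,\zeta)^\top$$

is holomorphic on this half-plane.

Put $\nu=e^{\delta(\zeta-s)}$ and $V_\pm=\hat{\bar U}_\pm(1,\zeta)^\top/\varphi$. Reading off the controls gives

$$V_+=\zeta\nu h+g/\nu,\qquad V_-=(h-1)/\nu+\zeta\nu g.$$

Eliminating $g$, we find

$$h=\frac{1+\nu V_--\zeta\nu^3V_+}{1-\zeta^2\nu^4}.\tag{15}$$

We work in the region $\mathcal R=\{\zeta:\operatorname{Re}s>1/\delta\}$, with the weight

$$\Omega(\zeta)=\exp\Big[\frac12\Big(\frac{T_-}{\zeta}+T_+\zeta\Big)\Big]=\exp\Big[\frac T2\Big(\frac r\zeta+\frac\zeta r\Big)\Big],\qquad r=\sqrt{\frac{T_-}{T_+}}.\tag{16}$$

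Note that $2^{-1/2}\le r\le2^{1/2}$.

The estimates (13) extend to $\operatorname{Re}s\ge1/\delta$, because $\hat{\bar U}$ is bounded there. As $\zeta\to0$ we have $\nu\sim e^{-\delta s}$ and $\Omega\sim e^{T_-s}$. As $\zeta\to\infty$ we have $\nu\sim e^{\delta s}$ and $\Omega\sim e^{T_+s}$. Hence (13) and (15) give, within $\mathcal R$,

$$(h-1)\Omega=O(|s|)\quad(\zeta\to0),\qquad h\,\Omega=O(|s|)\quad(\zeta\to\infty).\tag{17}$$

On $\partial\mathcal R$ we have $e^{-1}\le|\nu|\le e$, $|\Omega|\le e^4$ and $|\hat{\bar U}|\le C\sqrt\delta\,J$. The numbers $|\nu|$ and $|\zeta|$ lie on the same side of $1$, so

$$|1-\zeta^2\nu^4|\ge\big|1-|\zeta|^2\big|\ge2|\zeta|\,|\operatorname{Im}s|.$$

Since $|\zeta|+1/|\zeta|\le2(1+|s|)$, formula (15) now gives

$$|s-1/\delta|\,(1+|h|)\lesssim(1+J)(1+|s|)^2\qquad\text{on }\partial\mathcal R.\tag{18}$$

Introduce the test function

$$\Theta(\zeta)=\psi(\zeta)\,\psi(r^2/\zeta),\qquad\psi(\zeta)=\frac{(\zeta-1/\zeta)(s-1/\delta)}{(1+s)^4}.$$

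Both factors of $\Theta$ are bounded by $C(1+|s|)^{-2}$, and $h\Theta$ is holomorphic for $\operatorname{Re}\zeta>0$.

The arc $\Gamma=\mathcal R\cap\{|\zeta|=r\}$ cuts $\mathcal R$ in two. Apply Cauchy's theorem to $(h-1)\Theta\Omega/\zeta$ on the inner part and to $h\Theta\Omega/\zeta$ on the outer part, and subtract. By (17), nothing is contributed at $0$ or $\infty$. On $\Gamma$, where $\zeta=re^{i\vartheta}$, we have $\Theta=|\psi|^2$ and $\Omega=e^{T\cos\vartheta}$. Using (18) and $|d\zeta/\zeta|=2|ds|/|\zeta-1/\zeta|$, we obtain

$$\int_\Gamma|\psi(re^{i\vartheta})|^2e^{T\cos\vartheta}\,d\vartheta\ \le\ \int_{\partial\mathcal R}(1+|h|)\,|\Theta\Omega|\,\Big|\frac{d\zeta}\zeta\Big|\ \lesssim\ 1+J.$$

For $|\vartheta|\le1/\delta$ we have $|\psi|\ge|\vartheta|/C$ and $T\cos\vartheta\ge T-1$. The left side is therefore $\gtrsim e^T$, which proves Theorem 2(i). ∎

## IV. Control Laws Attaining the Bounds

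### A. Reaction-diffusion equation

We treat the decentralized and unilateral cases together, so that $0\le m\le\min(\gamma,X)$. The centralized case follows at the end.

**Parametrization.** Let $\mathcal D=\{q:\operatorname{Re}(1+q^2)>0\}$. This is the simply connected region between the two branches of a hyperbola, with one end to the right and one to the left. Encode the two local controllers as

$$p_\pm(q)=d_\pm(1+q^2)+q\,n_\pm(1+q^2),\qquad p=p_+p_- .$$

Conversely, holomorphic functions $p_\pm$ on $\mathcal D$ determine $d_\pm,n_\pm$ through their even and odd parts. The homogeneous solutions that satisfy the conditions at $\pm\delta$ are

$$\phi_\pm(x)=\frac{p_\pm(q)e^{q(\delta\mp x)}-p_\pm(-q)e^{-q(\delta\mp x)}}{2q}.$$

Their Wronskian is

$$\Delta=\phi_-'\phi_+-\phi_-\phi_+'=\frac{p(q)-\rho^2p(-q)}{2q\rho}.$$

For $x<y$ we have $G=\phi_-(x)\phi_+(y)/\Delta$. Comparison with (4) gives

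$$R=\frac{1}{p(q)-\rho^2p(-q)}\begin{pmatrix}-p_+(-q)\,p_-(q)&\rho\,p(-q)\\ \rho\,p(-q)&-p_+(q)\,p_-(-q)\end{pmatrix}.\tag{19}$$

Stability depends only on the product $p$. We first choose this product and then divide it between the two ends.

**The product.** Let $y_0=1+1/(10\delta)$ and $\beta=\sqrt{2+q^2}$. Define

$$h(q)=\mathbf 1_{\operatorname{Re}q>0}-\frac{W(1+q^2)}{2\pi i}\int_{-iy_0}^{iy_0}\frac{dq'}{W(1+q'^2)\,(q-q')}+\frac q\beta\,e^{-4\delta\beta}.\tag{20}$$

The jump of the Cauchy integral cancels that of the indicator, so $h$ is holomorphic near $\overline{\mathcal D}$. It is real on the real axis. The last two terms are odd, so $h(q)+h(-q)=1$.

We claim that

$$|h-1|\lesssim e^{\delta\Psi(\omega)}\qquad\text{at }q=\sqrt{i\omega-1},\quad\omega\ne0.\tag{21}$$

If $q$ lies within $1/(40\delta)$ of $\pm i$, deform the path in (20) along the left half-circle of radius $1/(20\delta)$ about that point. In all cases the path then stays at distance $\gtrsim1$ from $q$, and $|W|\gtrsim1$ on it by (W2). The middle term is thus $\lesssim|W(i\omega)|$, and (W1) applies. The last term is at most $|\rho|^2\le e^{\delta\Psi}$, since $|\beta|=|q|$ and $\operatorname{Re}\beta\ge\operatorname{Re}q$. This proves (21).

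At the right end of $\overline{\mathcal D}$, the middle term is $O(\rho^2/q)$ by (W3). Hence

$$(h-1)/\rho^2\to1.\tag{22}$$

Now choose

$$p(q)=\frac q\beta\,h(q)\,e^{2\delta(\beta-q)}.$$

By (22), $p\to1$ at both ends of $\overline{\mathcal D}$. Moreover,

$$p(q)-\rho^2p(-q)=\frac q\beta\,e^{2\delta(\beta-q)},\tag{23}$$

so $\Delta=e^{2\delta\beta}/(2\beta)$ has no zeros.

**The two factors.** By (22), there is $\omega_1$ such that $|h-1|\le2|\rho|^2$ at $q=\sqrt{i\omega-1}$ for $|\omega|\ge\omega_1$. Choose an even, compactly supported Lipschitz function $\chi$ with $0\le\chi\le\delta m$, and with $\chi=\delta m$ for $|\omega|\le\omega_1$.

Let $\ln|g|$ be the bounded harmonic function on $\mathcal D$ with boundary value $0$ at $\sqrt{i\omega-1}$ and $\chi(\omega)$ at $-\sqrt{i\omega-1}$. Choose its conjugate so that $g>0$ on the real axis. The data are Lipschitz, because $\chi(0)=0$. By Privalov's theorem, Lipschitz data on an analytic arc have a conjugate that is continuous up to the arc [17]. So $g$ is continuous and zero-free on $\overline{\mathcal D}$. The data vanish near both ends, and Schwarz reflection in the coordinate $1/s$ shows that $g\to1$ there.

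Set

$$p_-=g,\qquad p_+=p/g.$$

In the unilateral case $g=1$, which means $U_-=0$, as required. On the imaginary $s$-axis, (19) becomes

$$|R_{++}|=\frac{|h-1|}{|\rho|^2}\,e^{-\chi},\qquad|R_{--}|=|h|\,e^{\chi},\qquad|R_{+-}|=|R_{-+}|=\frac{|h-1|}{|\rho|}.$$

We estimate these entries using (21), with $\Psi=\gamma-2X+m$.

- For $|\omega|\le\omega_1$ we get $|R_{++}|\lesssim e^{\gamma\delta}$. Elsewhere $|R_{++}|\le2$.
- Since $m\le\min(\gamma,X)$, we have $|h|\lesssim e^{\delta(\gamma-m)}$. Hence $|R_{--}|\lesssim e^{\gamma\delta}$.
- The off-diagonal entries are $\lesssim e^{\delta(\gamma-X+m)}\le e^{\gamma\delta}$.

Thus $\|R(i\omega)\|\lesssim e^{\gamma\delta}$, uniformly in $\omega$.

**Finite-dimensional realization.** We use Mergelyan's theorem in the following form [18]. If a compact subset of the sphere has a nonempty complement with finitely many components, then every function continuous on it and holomorphic in its interior is a uniform limit of rational functions with poles off the set.

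The complement of $\overline{\mathcal D}\cup\{\infty\}$ has two components. So we can approximate $p_\pm$ uniformly by rational functions $\tilde p_\pm$, which can be made real by symmetrization. The corresponding $\tilde d_\pm,\tilde n_\pm$ are stable rational functions of $s$, with $\tilde d_\pm(\infty)\ne0$ and $\tilde n_\pm=O(1/s)$. The controllers $-\tilde n_\pm/\tilde d_\pm$ are therefore strictly proper.

On $\overline{\mathcal D}\cap\{\operatorname{Re}q\ge-1/2\}$, the functions $\tilde p(q)-\rho^2\tilde p(-q)$ converge uniformly to (23). That limit tends to $1$ at infinity, and its only zero is a simple one at $q=0$. Every approximant also vanishes at $0$. By Hurwitz's theorem, a close enough approximant has $\tilde\Delta\ne0$ on $\mathbb H$. Also, $\tilde R\to R$ uniformly on the imaginary axis.

Use minimal realizations of the two controllers. After lifting the boundary values, the closed-loop generator is a relatively bounded finite-rank perturbation of an analytic generator with compact resolvent. It has no eigenvalue in $\mathbb H$, since $\tilde\Delta\ne0$. The loop is therefore exponentially stable.

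By (5) and (19), $H(s)\to0$ as $s\to\infty$ in $\mathbb H$. On the imaginary axis, $|q|\ge1$ and $\|\mathcal M\|\le2\sqrt\delta$. The maximum principle gives

$$J\le\sqrt\delta\,\Big(1+2\sup_\omega\|\tilde R(i\omega)\|\Big)\lesssim e^{\gamma\delta}.$$

**The centralized case.** Split $u$ into its even and odd parts. These are independent plants on $[0,\delta]$, with controls $(U_+\pm U_-)/2$ and measurements $(Y_+\pm Y_-)/2$. The odd part is the unilateral problem with $\delta/2$ in place of $\delta$.

The even part is the same problem with a Neumann condition at the passive end, that is, with $p_-=q$. For it, reverse the sign of the last term of (20) and take $p_+=h\,e^{2\delta(\beta-q)}$. Again $p_+\to1$ at both ends, and the same estimates for $R$ hold with $\chi=0$. After cancelling $q$, the denominator in (19) is the zero-free function $e^{2\delta(\beta-q)}$. So $p_+$ can be approximated as before.

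With $\delta/2$ in place of $\delta$, both parts have effort $\lesssim e^{\gamma_u\delta/2}=e^{\gamma_c\delta}$. This completes the proof of Theorem 1. ∎

### B. Hyperbolic system

Let $Z=A+sI$, whose eigenvalues are $z$ and $1/z$. Let $\mathbf e_1,\mathbf e_2$ be the standard basis. If $k$ is holomorphic on $\mathbb C\setminus\{0\}$, then $k(Z)$ is entire in $s$, and for $s\ne\pm1$

$$k(Z)=k(z)P+k(1/z)(I-P),\qquad P=\frac1{1-z^2}\begin{pmatrix}1&-z\\ z&-z^2\end{pmatrix}.\tag{24}$$

For imaginary $s$, the matrix $A$ is skew-Hermitian. Then $P$ is an orthogonal projection and $e^{Ax}$ is unitary.

Let $[\,\cdot\,]_+$ keep the nonnegative powers of a Laurent series. For $\alpha(\zeta)=1-\zeta^{-2}$ or $\alpha=1$, define

$$k=\frac{[\alpha\Omega]_+}{\Omega},\qquad\text{where}\quad\Omega=\sum_{n\in\mathbb Z}I_n(T)\Big(\frac\zeta r\Big)^n .$$

Since $\sum_nI_n(T)=e^T$, we have

$$|k\Omega|\le Ce^T\quad(|\zeta|\le r),\qquad|(\alpha-k)\Omega|\le Ce^T/|\zeta|\quad(|\zeta|\ge r).$$

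Also $|\Omega|\ge1$ for $\operatorname{Re}\zeta\ge0$. Hence $\|k(Z)\|\le Ce^T$ on the imaginary axis. For large $s\in\mathbb H$,

$$k(z)=O(e^{-T_-s}),\qquad k(1/z)-\alpha(1/z)=O(z\,e^{-T_+s}).\tag{25}$$

**At least one slow link.** By symmetry, assume $\tau_-\ge2\delta$, so that $T_-=4\delta$. Take $\alpha=1-\zeta^{-2}$. The control law is

$$U_-=0,\qquad\Lambda\,\hat w(\delta)+\kappa\,\hat Y_-=0,\tag{26}$$

$$\Lambda=e^{2\delta s}\,\mathbf e_2^\top k(Z)e^{-2A\delta},\qquad\kappa=e^{2\delta s}\big(1-\mathbf e_2^\top k(Z)\mathbf e_2\big).$$

By (24) and (25), $\Lambda=\mathbf e_2^\top+O(1/s)$, and

$$\kappa=e^{2\delta s}\,\frac{1-z^2-k(1/z)+z^2k(z)}{1-z^2}=O(e^{-\theta_+s}).$$

So $Y_-$ is used with delay $\theta_+$, which equals $\tau_+$ when $\tau_+<2\delta$.

If $\tau_+\ge2\delta$, then $r=1$, and $(\zeta-1/\zeta)\Omega$ is odd under $\zeta\mapsto1/\zeta$. Its part with positive powers is $\zeta k\Omega$. Therefore

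$$\zeta k(\zeta)-k(1/\zeta)/\zeta=\zeta-1/\zeta,$$

which says that $\kappa\equiv0$. The law is then unilateral. Denote its row $\Lambda$ by $\Lambda_0$. It satisfies

$$\Lambda_0\,e^{2A\delta}\mathbf e_2=e^{2\delta s}.\tag{27}$$

In either case, substituting (12) into (26) gives the closed loop

$$\hat w(-\delta)=-\mathbf e_2\mathbf e_2^\top k(Z)\,e^{-A\delta}\xi.\tag{28}$$

**Two fast links.** Suppose that both $\tau_\pm<2\delta$. Take $\alpha=1$, and put

$$\tilde w=(I-k(Z))\,\hat w(-\delta)+k(Z)e^{-2A\delta}\,\hat w(\delta).$$

The left and right controllers are, respectively,

$$\mathbf e_1^\top\tilde w=0,\qquad\Lambda_0\,e^{2A\delta}\tilde w=0.\tag{29}$$

By (24) and (25),

$$k(Z)e^{-2A\delta}=O(e^{-\tau_-s}),\qquad(I-k(Z))e^{2A\delta}=O(e^{-\tau_+s}).$$

Each end therefore uses the other end's signals with the permitted delay. By (27), equations (29) force $\tilde w=0$. By (12), this means

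$$\hat w(-\delta)=-k(Z)\,e^{-A\delta}\xi.\tag{30}$$

**Well-posedness and effort.** Both laws have the form $D\hat U+N\hat Y=0$. The coefficients are real entire functions of exponential type, bounded on $\mathbb H$. They are thus stable filters with finite memory.

As $\operatorname{Re}s\to\infty$, (24) and (25) give $D\to I$ uniformly, while $\mathcal P\to0$. The equation

$$U=(I-D-N\mathcal P)U-NY^0$$

is therefore a contraction in an exponentially weighted $L^2$ norm, on each pair of horizons allowed in Section III. This proves well-posedness. The Neumann series for $D^{-1}$ preserves the link delays, so the laws are controllers of the required type.

By (28) or (30), the transfer function from $f$ to $w$ is entire, of exponential type, and bounded on the imaginary axis. It is also bounded for large $\operatorname{Re}s$. By the Phragmén–Lindelöf principle it is bounded on $\mathbb H$, so the law is stabilizing. The same holds for errors added to the controller equations, since solving the loop only requires division by $e^{2\delta s}$. The implementation therefore has no hidden unstable modes.

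Finally, on the imaginary axis,

$$|\xi|\le\sqrt{2\delta}\,\|\hat f\|,\qquad|\hat w(-\delta)|\le Ce^T|\xi|,\qquad|\hat w(\delta)|\le|\hat w(-\delta)|+|\xi|.$$

Hence $J\le C\sqrt\delta\,e^T$. This completes the proof of Theorem 2. ∎

## V. Comparison Between Unilateral, Decentralized and Centralized Feedback Laws

The reaction-diffusion exponents can be evaluated with elementary functions. Substituting $\omega=\tan\vartheta$ gives $X=2\sin(\vartheta/2)/\sqrt{\cos\vartheta}$, and $\langle\cdot\rangle$ becomes the mean over $0<\vartheta<\pi/2$. Integrating in the variable $\cos(\vartheta/2)$, we find

$$E(\gamma):=\big\langle\max(X-\gamma,0)\big\rangle=\frac{4\sqrt2}\pi\operatorname{arsinh}\sqrt{\frac2{2+\gamma^2}}-\frac{2\gamma}\pi\arcsin\frac2{2+\gamma^2}.$$

By (3), $\gamma_c=E(0)$ and $\gamma_u=2\gamma_c$. The decentralized exponent is the unique root of

$$\gamma_d=\gamma_c+E(\gamma_d).$$

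Since $0<E(\gamma)<E(0)$ for $\gamma>0$, we have $\gamma_c<\gamma_d<\gamma_u$. The table lists the limit of $\delta^{-1}\ln(\inf J)$ for each architecture.

| Architecture | Reaction-diffusion (LTI control) | Hyperbolic (any well-posed causal control) |
|---|---|---|
| Both ends, instantaneous link | 1.587 | 2 |
| Both ends, no link | 2.119 | 4 |
| One end | 3.174 | 4 |

With a link, the second end halves the optimal exponent for both plants, just as it halves the growth rate of the kernels in [1]. Without a link, the reaction-diffusion equation retains the fraction $(\gamma_u-\gamma_d)/(\gamma_u-\gamma_c)\approx0.665$ of that reduction. Removing the link multiplies its least effort by about $e^{0.53\delta}$, whatever the order of the controllers.

The hyperbolic system retains none of the reduction, and Theorem 2 also describes the intermediate cases. A delay $\tau\le2\delta$ in both directions gives effort $e^{2\delta+\tau}$, up to polynomial factors. A link thus improves the exponent only if it is faster than transport through the plant. An instantaneous link in one direction gives the exponent $2\sqrt2$. This is attained using only the actuator at the receiving end.

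## VI. Concluding Remarks

For two constant-coefficient plants from [1], we have determined up to polynomial factors the least control effort when communication between the boundaries is restricted. Communication accounts for about one third of the bilateral reduction in the exponent for the reaction-diffusion equation under LTI control. It accounts for all of it in the hyperbolic system (11).

Three questions remain open. The identity (8) uses linearity and time invariance, and we do not know whether nonlinear or time-varying local controllers can improve on $\gamma_d$. The rational approximation in Section IV-A gives no bound on controller order. Spatially varying coefficients, and hyperbolic systems with diagonal terms or unequal speeds, are not covered.

## References

[1] R. Vazquez and M. Krstic, "Bilateral boundary control of one-dimensional first- and second-order PDEs using infinite-dimensional backstepping," arXiv:1603.04913, 2016.

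[2] R. Vazquez, J. Auriol, F. Bribiesca-Argomedo, and M. Krstic, "Backstepping for partial differential equations: A survey," arXiv:2410.15146, 2024.

[3] J. Auriol and F. Di Meglio, "Two-sided boundary stabilization of heterodirectional linear coupled hyperbolic PDEs," *IEEE Trans. Automat. Control*, vol. 63, 2018.

[4] S. Chen, R. Vazquez, and M. Krstic, "Folding bilateral backstepping output-feedback control design for an unstable parabolic PDE," arXiv:1906.05434, 2019.

[5] N. Bekiaris-Liberis and R. Vazquez, "Nonlinear bilateral output-feedback control for a class of viscous Hamilton-Jacobi PDEs," arXiv:1803.03488, 2018.

[6] J.-M. Coron and H.-M. Nguyen, "Null controllability and finite time stabilization for the heat equations with variable coefficients in space in one dimension via backstepping approach," *Arch. Ration. Mech. Anal.*, vol. 225, 2017.

[7] S. Xiang, Y. Xiao, and C. Zhang, "Quantitative rapid stabilization for parabolic equations via the linear quadratic theory," arXiv:2606.09063, 2026.

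[8] K. Glover, "Robust stabilization of linear multivariable systems: Relations to approximation," *Int. J. Control*, vol. 43, 1986.

[9] M. Rotkowitz and S. Lall, "A characterization of convex problems in decentralized control," *IEEE Trans. Automat. Control*, vol. 51, 2006.

[10] J. Stoustrup and H. H. Niemann, "Dynamical orders of decentralized $H^\infty$ controllers," *IMA J. Math. Control Inform.*, vol. 16, pp. 299–308, 1999.

[11] L. Lessard and S. Lall, "Optimal control of two-player systems with output feedback," arXiv:1303.3644, 2013.

[12] S. Y. Park and A. Sahai, "An approximate solution to the decentralized two-controller infinite-horizon scalar LQG problem: Part II, slow dynamics," arXiv:1308.5042, 2013.

[13] J. S. Freudenberg and D. P. Looze, "Right half plane poles and zeros and design tradeoffs in feedback systems," *IEEE Trans. Automat. Control*, vol. 30, 1985.

[14] Y.-C. Ho and K.-C. Chu, "Team decision theory and information structures in optimal control problems, Part I," *IEEE Trans. Automat. Control*, vol. 17, 1972.

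[15] B. Bamieh and P. G. Voulgaris, "A convex characterization of distributed control problems in spatially invariant systems with communication constraints," *Systems Control Lett.*, vol. 54, 2005.

[16] R. Vazquez and M. Krstic, "Marcum Q-functions and explicit kernels for stabilization of $2\times2$ linear hyperbolic systems with constant coefficients," *Systems Control Lett.*, vol. 68, 2014.

[17] J. B. Garnett, *Bounded Analytic Functions*. Academic Press, 1981.

[18] T. W. Gamelin, *Uniform Algebras*. Prentice-Hall, 1969.
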